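\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{Equivalence of Concavity and Signal Strength for Regularization Methods in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave penalties reduce the bias of convex ones in sparse regression, but they use up the curvature that keeps an estimator stable. In this paper, we determine how much accuracy a given amount of concavity can buy in the Gaussian linear model. We optimize over all penalties, including nonseparable and design-dependent ones. Let $\rho$ be the fraction of the curvature of the least-squares loss that the penalty may cancel. We first show, for every design and sample size, that restricting the concavity to $\rho$ essentially amounts to multiplying the signal by $\rho$. We then find the exact risk. For every design with bounded sparse singular values and every sparse prior, the smallest prediction risk at concavity $\rho>0$ equals, to first order, $2(1-\rho)^{-2}\int_\rho^1(t-\rho)M(t)\,dt$, where $M(t)$ is the Bayes risk when the noise is multiplied by $1/t$. For convex penalties and bounded signals, this is twice the mutual information between the coefficients and the data. In the thresholded parameter space of Fan and Lv (2013) with stationary correlated predictors, we obtain the exact minimax constant and a sharp phase transition in the product of concavity and threshold. For nearly orthogonal designs, the minimax concave penalty is optimal among all penalties of the same concavity.
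\end{abstract}

\textit{Running title}: Equivalence of Concavity and Signal Strength

\section{Introduction}

Regularization is the standard way to fit a regression model with more predictors than observations, and the choice of penalty is its main decision. Convex penalties, led by the Lasso (Tibshirani, 1996), give stable estimators but shrink large coefficients. Concave penalties such as SCAD (Fan and Li, 2001), SICA (Lv and Fan, 2009), and the minimax concave penalty (MCP) of Zhang (2010) flatten out and leave large coefficients nearly untouched. In doing so they cancel part of the curvature of the loss.

Much is known about what particular penalties achieve. With $s$ true predictors among $p$, sample size $n$, and noise level $\sigma$, the Lasso has prediction error of order $\sigma^2s(\log p)/n$ (Bickel, Ritov and Tsybakov, 2009). Concave methods obey similar bounds when their concavity is dominated by a sparse eigenvalue of the design (Zhang and Zhang, 2012; Loh and Wainwright, 2015). They shed the logarithm when the nonzero coefficients are large (Fan and Lv, 2011; Feng and Zhang, 2019). For unrestricted estimators in the sequence model, the minimax constant goes back to Donoho, Johnstone, Hoch and Stern (1992), and Ndaoud (2019) located the signal strength at which the logarithm disappears.

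Less is known about what whole classes of penalties cannot achieve. Zhang, Wainwright and Jordan (2017) constructed designs on which coordinate-separable penalties have poor local minima. Oymak and Hassibi (2016) and Bellec (2018) quantified the error that a given convex penalty incurs at large signals. The work closest to ours is Celentano and Montanari (2022), extended by Tan, Yang and Rush (2026). They bounded the error of convex penalties from below when $n$ and $p$ are proportional, the design is random, and the penalty does not depend on the design. None of these results identifies the best risk available at a given positive concavity.

Fan and Lv (2013) asked whether one of the two classes dominates the other. They introduced a thresholded parameter space, in which every nonzero coefficient has magnitude at least $\tau$, and minimized penalized likelihoods over it. Their bounds for the Lasso and for concave penalties agree when $p$ is polynomial in $n$, and favor concave penalties when $p$ is exponential. That comparison is between upper bounds, and the convex class is represented by the Lasso alone. Moreover, the constraint to the thresholded space is itself nonconvex. We take up the question behind it: among all regularization methods with a given amount of concavity, what is the smallest possible risk?

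We measure concavity by the fraction $\rho\in[0,1)$ of the curvature of the loss that the penalty cancels. Our first result holds for every design. Any estimator whatsoever at noise level $\sigma/\rho$ is matched, at every parameter value, by a penalty of concavity $\rho$ at noise level $\sigma$. Conversely, any such penalty yields a comparably accurate estimator at each noise level below $\sigma/\rho$. Thus methods of concavity $\rho$ at threshold $\tau$ behave like unrestricted estimators at threshold $\rho\tau$.

Our main result makes this exact. When the sparse singular values of the design are bounded above and below, the best risk at concavity $\rho$ is an explicit weighted average of Bayes risks over the noise levels between $\sigma$ and $\sigma/\rho$. The formula holds uniformly over sparse priors, with arbitrary dependence among the coefficients, and data-driven tuning cannot improve on it. For stationary correlated designs we maximize it in closed form over the thresholded parameter space.

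The optimal penalty is built from a transport map, namely one step of the scheme of Jordan, Kinderlehrer and Otto (1998) applied to the law of the response. We need this map to be a contraction. For $\rho=0$ that is the theorem of Caffarelli (2000), and related Hessian bounds for the scheme appear in Lee (2018). Our proof adapts the entropic argument of Fathi, Gozlan and Prod'homme (2020). The risk of the map is bounded using the comparison of log-determinant and trace from Talagrand (1996) and Cordero-Erausquin (2002), and the identity of Guo, Shamai and Verd\'u (2005).

Section \ref{sec2} defines the classes of methods. Section \ref{sec3} states the results, Section \ref{sec4} evaluates them in an example, and Section \ref{sec5} discusses their scope. The proofs are in the Appendix.

\section{Regularization methods with bounded concavity}\label{sec2}

Consider the linear model
\[
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
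\]
where $X$ is a deterministic $n\times p$ matrix whose columns have Euclidean norm $n^{1/2}$. As in Fan and Lv (2013), the robust spark $\kappa_c$ is the smallest number of columns of $n^{-1/2}X$ that form a matrix with a singular value less than $c$. The thresholded parameter space with sparsity $s$ is
\[
\B_\tau=\{\beta\in\R^p:\ \|\beta\|_0\le s,\ \text{and for each } j,\ \beta_j=0\text{ or }|\beta_j|\ge\tau\}.
\]
Here it describes the true parameter and is not imposed on the estimator. A regularization method minimizes
\begin{equation}\label{eq:Q}
Q_n(\beta)=(2n)^{-1}\|y-X\beta\|^2+g(\beta)
\end{equation}
over $\R^p$. The penalty $g:\R^p\to(-\infty,\infty]$ need not be separable or symmetric. It may depend on $X$, $\sigma$, $s$, $\tau$, and any prior under consideration, but not on $y$.

\begin{definition}[Relative concavity]\label{def1}
A penalty $g$ has relative concavity at most $\rho\in[0,1)$ if $g(\beta)+\rho(2n)^{-1}\|X\beta\|^2$ is convex. We denote by $\F_\rho$ the set of fitting rules $y\mapsto X\widehat\beta(y)$ given by such penalties for which \eqref{eq:Q} attains a finite minimum at every $y$.
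\end{definition}

The class $\F_0$ corresponds to the convex penalties. For $\rho>0$ the penalty may be nonconvex while $Q_n$ remains convex, as in Selesnick (2017). Our lower bounds apply to a larger class.

\begin{definition}[Stable rule]\label{def2}
A map $F:\R^n\to\R^n$ is $\rho$-stable if, for all $y$ and $y'$,
\[
\ip{F(y)-F(y')}{y-y'}\ge(1-\rho)\|F(y)-F(y')\|^2 .
\]
\end{definition}

\begin{proposition}\label{prop1}
Let $P$ be the projection onto the column space of $X$. Then $\F_\rho$ consists of the maps $y\mapsto\nabla\Phi(Py)$, where $\Phi$ is a convex function on that space with $(1-\rho)^{-1}$-Lipschitz gradient. Every rule in $\F_\rho$ is $\rho$-stable.
\end{proposition}

The concavity of SCAD, SICA, and MCP is usually measured on the coefficient scale. We say that $g$ has \emph{maximum concavity} at most $\rho_0$ if $g(\beta)+\rho_0\|\beta\|^2/2$ is convex. When $p>n$, the criterion may then have many stationary points, and the sparse ones are those of interest. The robust spark brings them into our framework.

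\begin{proposition}\label{prop2}
Let $g$ have maximum concavity at most $\rho_0<c^2$, and put $\rho=\rho_0/c^2$. There is a $\rho$-stable rule $F$ such that $X\widehat\beta=F(y)$ for every $y$ and every stationary point $\widehat\beta$ of \eqref{eq:Q} with $\|\widehat\beta\|_0<\kappa_c/2$.
\end{proposition}

The risk of a rule $F$ is $r(F,\beta_0)=\sigma^{-2}E\|F(y)-X\beta_0\|^2$. On this scale, least squares on the true support has risk at most $s$, which we call the oracle rate. We compare
\[
R_\rho(\tau)=\inf_{F\in\F_\rho}\ \sup_{\beta_0\in\B_\tau}r(F,\beta_0)
\qquad\text{and}\qquad
R^*(\tau)=\inf_{F}\ \sup_{\beta_0\in\B_\tau}r(F,\beta_0),
\]
where the second infimum is over all measurable rules.

\section{Equivalence of concavity and signal strength}\label{sec3}

\subsection{Technical conditions}

Theorem \ref{thm1} needs no condition. The other results concern a sequence of problems indexed by $n$, and we write $\psi=s\log(p/s)$.

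\begin{condition}[Sparsity]\label{c1}
It holds that $p/s\to\infty$.
\end{condition}

\begin{condition}[Sparse singular values]\label{c2}
There are constants $0<c\le c'$ and integers $K\le p$ with $K/s\to\infty$ such that any $K$ columns of $n^{-1/2}X$ form a matrix with all $K$ singular values in $[c,c']$.
\end{condition}

\begin{condition}[Stationary correlation]\label{c3}
It holds that $s\to\infty$. There is a fixed, even, absolutely summable sequence $(\gamma_k)_{k\in\mathbb Z}$, with $\gamma_0=1$ and $\sum_k\gamma_k\cos(k\omega)>0$ for all $\omega$, such that $\Sigma=(\gamma_{j-k})$ satisfies
\[
\delta=\max_{|T|\le K}\big\|(n^{-1}X^TX-\Sigma)_{TT}\big\|_{\rm op}\to0 .
\]
\end{condition}

Condition \ref{c2} is the sparse Riesz condition of Zhang and Huang (2008). Its lower half says that $\kappa_c>K$, and the ratio $c'/c$ may be any constant. Condition \ref{c3} is used only to put the general formula in closed form. Both hold for Gaussian designs with a suitable covariance matrix when $\psi=o(n)$, so $p$ may grow exponentially in a power of $n$; see Appendix \ref{appA}.

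\subsection{Risk inequalities for every design}

\begin{theorem}[Concavity and noise level]\label{thm1}
For every $X$, $s$, $\tau$, and $\rho\in[0,1)$, the following hold.
\begin{itemize}
\item[\rm(a)] {\rm(From penalties to estimators).} For each $\rho$-stable rule $F$ and each $t\in(\rho,1]$, there is a rule $\widetilde F$ such that for all $\beta$ and $\varepsilon$,
\[
\|\widetilde F(X\beta+\varepsilon/t)-X\beta\|\le\frac{1-\rho}{t-\rho}\,\|F(X\beta+\varepsilon)-X\beta\| .
\]
\item[\rm(b)] {\rm(From estimators to penalties).} If $\rho>0$, then for each measurable rule $\widetilde F$ there is $F\in\F_\rho$ such that for all $\beta\in\R^p$,
\[
E\|F(X\beta+\varepsilon)-X\beta\|^2\le E\|\widetilde F(X\beta+\varepsilon/\rho)-X\beta\|^2 .
\]
\item[\rm(c)] {\rm(Minimax risks).} With the upper bound read as $\infty$ when $\rho=0$,
\[
\sup_{\rho<t\le1}\Big(\frac{1-\rho/t}{1-\rho}\Big)^2R^*(t\tau)\ \le\ R_\rho(\tau)\ \le\ \frac{\log(1/\rho^2)}{1-\rho^2}\,R^*(\rho\tau).
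\]
\end{itemize}
\end{theorem}

Part (c) identifies the concavity needed for the oracle rate on any design. Fix $\rho\in(0,1)$. If some estimator has risk $O(s)$ at threshold $\rho\tau$, then some penalty of concavity $\rho$ has risk $O(s)$ at threshold $\tau$. If such a penalty exists, then some estimator has risk $O(s)$ at threshold $(1+\eta)\rho\tau$, for every fixed $\eta>0$.

For $\rho=0$, part (c) gives $R_0(\tau)\ge R^*(\tau')$ for all $\tau'>0$. However strong the signals are, no convex penalty does better than the minimax risk for weak signals.

\subsection{Exact risk of the best penalty}

Throughout, a prior $\pi$ is a finitely supported distribution of $\beta_0$. Let
\[
M_\pi(t)=\sigma^{-2}E\big\|X\beta_0-E(X\beta_0\mid tX\beta_0+\varepsilon)\big\|^2
\]
be the Bayes risk at noise level $\sigma/t$, and define
\begin{equation}\label{eq:J}
J_\rho(\pi)=\frac{2}{(1-\rho)^2}\int_\rho^1(t-\rho)\,M_\pi(t)\,dt .
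\end{equation}
The weight in \eqref{eq:J} integrates to one.

\begin{theorem}[Exact risk]\label{thm2}
Assume Conditions \ref{c1} and \ref{c2}, and fix $\rho\in[0,1)$. Consider all priors on $\{\|\beta\|_0\le s\}$. If $\rho=0$, require also that $\|X\beta\|^2\le C_0\sigma^2\psi$ on their supports, for some constant $C_0$. The following hold uniformly over these priors and over $\tau\ge0$.
\begin{itemize}
\item[\rm(a)] {\rm(Bayes risk).} $\displaystyle\inf_{F\in\F_\rho}\int r(F,\beta)\,d\pi(\beta)=J_\rho(\pi)+o(\psi)$.
\item[\rm(b)] {\rm(Data-driven tuning).} For any $\rho$-stable rules $F_1,\dots,F_N$ with $\log N=o(\psi)$,
\[
\sigma^{-2}E\min_{1\le k\le N}\|F_k(y)-X\beta_0\|^2\ge J_\rho(\pi)-o(\psi).
\]
\item[\rm(c)] {\rm(Minimax risk).} If $\rho>0$, then $R_\rho(\tau)=\sup_\pi J_\rho(\pi)+o(\psi)$, where the supremum is over priors on $\B_\tau$.
\end{itemize}
\end{theorem}

By the identity of Guo, Shamai and Verd\'u (2005), $J_0(\pi)=2I(\beta_0;y)$. The best convex method therefore pays two units of risk for each nat of information that the data carry about the coefficients. As $\rho$ increases to one, $J_\rho(\pi)$ decreases to the Bayes risk $M_\pi(1)$. Part (b) shows that choosing among $e^{o(\psi)}$ penalties or tuning values, by cross-validation or even with knowledge of $\beta_0$, does not change the answer.

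Sparsity is essential here. For an orthogonal design with independent Gaussian coefficients and signal-to-noise ratio $v$, ridge regression has risk $v/(1+v)$ per coordinate, while twice the information is $\log(1+v)$. Under Conditions \ref{c1} and \ref{c2}, by contrast, almost all posterior variance lies in directions of very small variance, at most noise levels. This is the content of Lemma \ref{lem5}.

\subsection{Phase transition in thresholded parameter space}

Under Condition \ref{c3}, define
\[
d_k=\inf(\xi^T\Sigma\xi)^{1/2},\qquad d_*=\min_{k\ge1}d_k,
\]
where $\xi$ ranges over sequences on $\mathbb Z$ with exactly $k$ nonzero entries, all of magnitude at least one. We have $d_1=1$, and $d_k$ is at least a constant multiple of $k^{1/2}$. These numbers measure how far correlated signals can cancel one another, an effect studied for variable selection by Jin, Zhang and Zhang (2014). Write
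\[
\tau=\nu\,\sigma\sqrt{\frac{2\log(p/s)}{n}},\qquad
H(\rho,\nu)=\max_{k\ge1}\ \frac1k\min\Big\{1,\ \frac{(1-\rho\nu d_k)_+}{1-\rho}\Big\}^2 .
\]

\begin{theorem}[Phase transition]\label{thm3}
Assume Conditions \ref{c1}--\ref{c3}.
\begin{itemize}
\item[\rm(a)] {\rm(Minimax constant).} For fixed $\rho\in(0,1)$ and $\nu\ge0$,
\[
R_\rho(\tau)=\{H(\rho,\nu)+o(1)\}\,2s\log(p/s).
\]
\item[\rm(b)] {\rm(Too little concavity).} Let $\rho\in[0,1)$ and $\nu$ vary with $n$. If $\limsup\rho\nu d_*<1$, then $\liminf R_\rho(\tau)/\psi>0$. For every sequence of thresholds, $R_0(\tau)\ge\{2-o(1)\}s\log(p/s)$.
\item[\rm(c)] {\rm(Enough concavity).} If instead $\liminf\rho\nu d_*>1$, then $R_\rho(\tau)=O\{s\log(e/\rho)\}$.
\end{itemize}
The lower bounds hold for all $\rho$-stable rules.
\end{theorem}

The boundary between the two phases is thus
\[
\rho\,\tau\,d_*=\sigma\sqrt{2\log(p/s)/n}.
\]
Fan and Lv (2013) work with $\nu\to\infty$. In that regime any fixed positive concavity gives the oracle rate, and every convex penalty loses a factor of order $\log(p/s)$. This is so whether $p$ is polynomial or exponential in $n$.

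\subsection{Optimality among sparse local solutions}

For nearly orthogonal designs, the optimum is attained by a familiar separable penalty.

\begin{theorem}\label{thm4}
Assume Conditions \ref{c1}--\ref{c3} with $\Sigma=I$. Fix $\rho_0\in[0,1)$ and $\nu\ge0$, and put $h=\min\{1,(1-\rho_0\nu)_+/(1-\rho_0)\}$.
\begin{itemize}
\item[\rm(a)] For any penalty of maximum concavity at most $\rho_0$, there is $\beta_0\in\B_\tau$ such that, with probability tending to one, every stationary point of \eqref{eq:Q} with at most $K/2$ nonzero entries satisfies $\|X(\widehat\beta-\beta_0)\|^2\ge\{h^2-o(1)\}2\sigma^2\psi$.
\item[\rm(b)] Let $g$ be the MCP with maximum concavity $\rho_0$ and a suitable level $\{1+o(1)\}\sigma\{2\log(p/s)/n\}^{1/2}$. Uniformly over $\beta_0\in\B_\tau$, with probability tending to one, \eqref{eq:Q} has a stationary point with at most $2s$ nonzero entries and $\|X(\widehat\beta-\beta_0)\|^2\le\{h^2+o(1)\}2\sigma^2\psi$.
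\end{itemize}
\end{theorem}

Zhang (2010) derived the MCP as the least concave separable penalty with given selection and unbiasedness thresholds. Theorem \ref{thm4} shows that it is also minimax in risk, against all competitors of the same concavity. The case $\rho_0=0$ is the Lasso.

\section{Numerical illustration}\label{sec4}

Take the autoregressive correlation $\gamma_k=\alpha^{|k|}$ with $0\le\alpha<1$. Appendix \ref{appA} shows that $d_2^2=2(1-\alpha)$ and $d_k\ge d_2$ for $k\ge3$, so only $k=1,2$ matter in $H$. The table gives the limiting risk divided by $2s\log(p/s)$ for $\nu=3$. The entries are evaluated from formulas and are not simulated.

\begin{center}
\begin{tabular}{lccccccc}
\hline
Concavity $\rho$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7\\
\hline
Best penalty, $\alpha\le1/2$ & 0.605 & 0.250 & 0.020 & 0 & 0 & 0 & 0\\
Best penalty, $\alpha=7/8$ & 0.605 & 0.383 & 0.309 & 0.222 & 0.125 & 0.031 & 0\\
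\hline
\end{tabular}
\end{center}

Correlation up to $1/2$ costs nothing to first order. For $\alpha=7/8$, the least favorable signal changes from isolated coefficients to adjacent pairs of opposite sign as $\rho$ grows, and the critical concavity rises from $1/3$ to $2/3$.

\section{Discussions}\label{sec5}

Convex and concave methods lie on one scale, and formula \eqref{eq:J} gives the best first-order risk at each point of it. The transition to the oracle rate is governed by the product of concavity and signal strength. This is consistent with the equivalence found by Fan and Lv (2013). Their estimators are constrained to the thresholded space, and that constraint has infinite concavity whichever penalty is added.

The results have three limitations. They concern prediction risk in the Gaussian linear model, and other generalized linear models are not covered. Outside Theorem \ref{thm4}, the optimal penalties are shown to exist, with no claim that they can be evaluated efficiently. Finally, the exact formula at $\rho=0$ is proved only for signals with $\|X\beta\|^2=O(\sigma^2\psi)$, although the lower bounds of Theorems \ref{thm1} and \ref{thm3} need no such restriction.

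\appendix

\section{Technical details on Conditions \ref{c2} and \ref{c3}}\label{appA}

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and eigenvalues bounded away from zero and infinity. Assume Condition \ref{c1} and $\psi=o(n)$, and let $K/s\to\infty$ so slowly that $K\log(ep/K)=o(n)$. The deviation bound for Gaussian sample covariance matrices (Vershynin, 2018, Theorem 4.6.1) and a union bound give
\[
\max_{|T|\le K}\|(n^{-1}X^TX-\Sigma)_{TT}\|_{\rm op}=O_P\big[\{K\log(ep/K)/n\}^{1/2}\big].
\]
Rescaling the columns multiplies each by $1+o_P(1)$, uniformly. So Condition \ref{c2} holds with probability tending to one. So does Condition \ref{c3}, when $s\to\infty$ and $\Sigma$ has the form stated there.

For $\gamma_k=\alpha^{|k|}$, minimizing $x^2+y^2-2\alpha xy$ over $x,y\ge1$ gives $d_2^2=2(1-\alpha)$. For $k\ge3$, let $U_1,\dots,U_k$ be the Gaussian autoregression observed at the support points of $\xi$. Then $U_i=\alpha_iU_{i-1}+(1-\alpha_i^2)^{1/2}\zeta_i$, with $0\le\alpha_i\le\alpha$ and independent innovations $\zeta_i$. With $v_k=\xi_k$ and $v_i=\xi_i+\alpha_{i+1}v_{i+1}$,
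\[
\xi^T\Sigma\xi=v_1^2+\sum_{i\ge2}(1-\alpha_i^2)v_i^2\ge(v_2+\alpha_2\xi_1)^2+(1-\alpha_2^2)\xi_1^2+(1-\alpha_k^2)\xi_k^2\ge2(1-\alpha^2).
\]
Hence $d_k\ge d_2$.

\section{Proofs of main results}

We use $C$ for a positive constant that may change from line to line. Put $A=n^{-1/2}X$, with unit columns $a_j$, and
\[
\theta=n^{1/2}\beta/\sigma,\qquad \mu=A\theta,\qquad z=\varepsilon/\sigma,\qquad \lambda=\{2\log(p/s)\}^{1/2}.
\]
After rescaling, the response is $\mu+z$, the criterion is $\frac12\|y-A\theta\|^2+g(\theta)$, and the threshold is $\nu\lambda$. Both notions of concavity are unchanged.

Let $y_t=t\mu+z$, with the same $z$ for all $t\ge0$. For a given prior, $m_t(y)$ and $C_t(y)$ denote the mean and covariance matrix of $\mu$ given $y_t=y$. Then $\nabla m_t=tC_t$, and $M(t)=M_\pi(t)=E\tr C_t(y_t)$ is nonincreasing.

We use the following facts on monotone operators (Bauschke and Combettes, 2017). Every monotone operator has a maximal monotone extension. For $u>0$, a monotone operator $G$ is maximal if and only if $I+uG$ is onto. In that case the relation $b\in G(y-ub)$ has a unique solution $b=G_u(y)$, and
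\[
\ip{G_u(y)-G_u(y')}{y-y'}\ge u\|G_u(y)-G_u(y')\|^2 .
\]
In particular $uG_u$ is $1$-Lipschitz and $G_{1-\rho}$ is $\rho$-stable. Conversely, a $\rho$-stable rule $F$ equals $G_{1-\rho}$ for the maximal monotone operator with graph $\{(y-(1-\rho)F(y),F(y))\}$. If $G=\partial\Gamma$ for a finite convex function $\Gamma$, then
\begin{equation}\label{eq:moreau}
\Gamma_u(y)=\min_x\Big\{\Gamma(x)+\frac{\|y-x\|^2}{2u}\Big\}
\quad\text{satisfies}\quad
\nabla\Gamma_u=G_u,\qquad \partial_u\Gamma_u=-\tfrac12\|G_u\|^2,
\end{equation}
and the minimum is attained at $x=y-uG_u(y)$.

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}

Let $g$ be as in Definition \ref{def1}, and set $f(x)=\frac12\|x\|^2+\inf\{g(\theta):A\theta=x\}$ on the column space. The function $f$ is proper and $(1-\rho)$-strongly convex. Its conjugate $\Phi=f^*$ therefore has a $(1-\rho)^{-1}$-Lipschitz gradient. The fit maximizes $\ip{Py}{x}-f(x)$, so it equals $\nabla\Phi(Py)$.

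Conversely, given such a $\Phi$, the conjugate $\Phi^*$ is $(1-\rho)$-strongly convex. The penalty $g(\theta)=\Phi^*(A\theta)-\frac12\|A\theta\|^2$ then has relative concavity at most $\rho$ and fit $\nabla\Phi(Py)$. Stability is the strong monotonicity of $\partial\Phi^*$. This proves Proposition \ref{prop1}.

At a stationary point $\theta$, the vector $A^T(y-A\theta)+\rho_0\theta$ is a subgradient of the convex function $g+\rho_0\|\cdot\|^2/2$. Take stationary points $\theta,\theta'$ for responses $y,y'$, each with fewer than $\kappa_c/2$ nonzero entries, and put $\Delta=\theta-\theta'$. Monotonicity of subgradients and the definition of $\kappa_c$ give
\[
\ip{y-y'}{A\Delta}\ge\|A\Delta\|^2-\rho_0\|\Delta\|^2\ge(1-\rho)\|A\Delta\|^2 .
\]
So the pairs $(y-(1-\rho)A\theta,A\theta)$ form a monotone graph. Extend it to a maximal monotone $G$ and take $F=G_{1-\rho}$. This proves Proposition \ref{prop2}. \qed

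\subsection{Lemmas \ref{lem1}--\ref{lem4} and their proofs}

For a maximal monotone $G$ and $t>\rho$, define
\[
e_t=(t-\rho)\{\mu-G_{t-\rho}(y_t)\},\qquad D(t)=E\|e_t\|^2 .
\]
The Bayes risk of the rule $G_{1-\rho}$ is $D(1)/(1-\rho)^2$.

\begin{lemma}\label{lem1}
Let $\rho<t<t'$, $u=t-\rho$, and $u'=t'-\rho$. For every $\mu$ and $z$,
\begin{equation}\label{eq:path}
\|e_{t'}\|^2-\|e_t\|^2\ge\frac{u'+u}{u'-u}\,\|e_{t'}-e_t\|^2 .
\end{equation}
Moreover, $\|e_t\|$ is nondecreasing and $\|e_t\|/(t-\rho)$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
Since $y_t-uG_u(y_t)=y_\rho+e_t$, we have $\mu-e_t/u\in G(y_\rho+e_t)$, and likewise for $t'$. Monotonicity gives
\begin{equation}\label{eq:mono}
\ip{u'e_t-ue_{t'}}{e_{t'}-e_t}\ge0 .
\end{equation}
Substituting $2(u'e_t-ue_{t'})=(u'-u)(e_{t'}+e_t)-(u'+u)(e_{t'}-e_t)$ yields \eqref{eq:path}. Hence $\|e_{t'}\|\ge\|e_t\|$. By the Cauchy--Schwarz inequality, \eqref{eq:mono} also implies $(u'\|e_t\|-u\|e_{t'}\|)(\|e_{t'}\|-\|e_t\|)\ge0$. Together these give $u'\|e_t\|\ge u\|e_{t'}\|$.
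\end{proof}

The part of the response orthogonal to the columns of $A$ is pure noise. It affects neither $\F_\rho$ nor $M(t)$. In Lemmas \ref{lem2}--\ref{lem4} we therefore take the column space to be the whole space. Let $\varphi_v$ be the $N(0,vI)$ density and $\varphi=\varphi_1$. The density of $y_1$ is $f=\varphi e^\ell$, where
\[
\ell(y)=\log E\exp\big(\ip{y}{\mu}-\tfrac12\|\mu\|^2\big).
\]
This function is convex and $B$-Lipschitz, with $B=\max\|\mu\|$ over the support of the prior.

\begin{lemma}\label{lem2}
Let $u=1-\rho\in(0,1]$. There is a convex Lipschitz function $\Gamma$ such that $q=\varphi e^{\rho\Gamma}$ is a probability density and the map $T(y)=y-u\nabla\Gamma_u(y)$ carries the law with density $f$ to the law with density $q$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of convex $B$-Lipschitz functions vanishing at the origin. It is convex, and it is compact under locally uniform convergence. Fix $\epsilon>0$ and put $a=u/\epsilon$. For $\Gamma\in\mathcal K$ define
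\begin{align*}
\Phi(y)&=-a^{-1}\log\int\varphi_\epsilon(x-y)e^{-a\Gamma(x)}\,dx,\\
\Psi(x)&=\log\int\varphi_{\epsilon/(1+\epsilon)}\Big(y-\frac{x}{1+\epsilon}\Big)e^{a\Phi(y)+\ell(y)}\,dy .
\end{align*}
The function $\Phi$ is $B$-Lipschitz. It is convex because a convolution of log-concave functions is log-concave (Pr\'ekopa's theorem). The function $\Psi$ is convex because a mixture of log-convex functions is log-convex. Its Lipschitz constant is at most $(a+1)B/(1+\epsilon)$.

Since $(1+\epsilon)(a+\rho)=a+1+\epsilon\rho\ge a+1$, the map $\Gamma\mapsto\{\Psi-\Psi(0)\}/(a+\rho)$ sends $\mathcal K$ into itself. It is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point $\Gamma^\epsilon$.

For this fixed point, consider the Markov kernel
\[
k_\epsilon(x\mid y)=\varphi_\epsilon(x-y)\exp\{a\Phi(y)-a\Gamma^\epsilon(x)\}.
\]
From $\varphi_\epsilon(x-y)\varphi(y)=\varphi_{1+\epsilon}(x)\varphi_{\epsilon/(1+\epsilon)}\{y-x/(1+\epsilon)\}$ we obtain
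\begin{equation}\label{eq:push}
\int k_\epsilon(x\mid y)f(y)\,dy=\varphi_{1+\epsilon}(x)e^{\Psi(x)-a\Gamma^\epsilon(x)}\ \propto\ \varphi_{1+\epsilon}(x)e^{\rho\Gamma^\epsilon(x)} .
\end{equation}

Let $\epsilon\to0$ along a sequence for which $\Gamma^\epsilon\to\Gamma\in\mathcal K$. The density $k_\epsilon(\cdot\mid y)$ is proportional to $\exp[-\{u\Gamma^\epsilon(x)+\frac12\|x-y\|^2\}/\epsilon]$, which is $\epsilon^{-1}$-strongly log-concave. Its mean squared distance from its mode is therefore at most $n\epsilon$. The mode converges to $T(y)$, the minimizer of $u\Gamma(x)+\frac12\|x-y\|^2$. So the left side of \eqref{eq:push} converges weakly to the law of $T(y_1)$. The normalized right side converges to a multiple of $\varphi e^{\rho\Gamma}$. Adding a constant to $\Gamma$ makes that multiple one and leaves $T$ unchanged.
\end{proof}

\begin{lemma}\label{lem3}
For any prior, let $G=\partial\Gamma$ with $\Gamma$ from Lemma \ref{lem2}. Then $G_{1-\rho}\in\F_\rho$ and
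\begin{equation}\label{eq:info}
\frac{D(1)}{1-\rho}+\rho\int_\rho^1\frac{D(t)}{(t-\rho)^2}\,dt\le2\int_\rho^1tM(t)\,dt .
\end{equation}
Consequently,
\begin{equation}\label{eq:univ}
\inf_{F\in\F_\rho}\int r(F,\cdot)\,d\pi\le\frac{2}{1-\rho^2}\int_\rho^1tM(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=1-\rho$ and $b=G_u=\nabla\Gamma_u$. By Proposition \ref{prop1}, $b\in\F_\rho$. The map $T=I-ub$ is Lipschitz and is the gradient of a convex function. At almost every $y$ it is differentiable, with a positive semidefinite Jacobian.

Let $U$ be a ball centered at such a point. Lemma \ref{lem2} gives $\int_Uf\le\int_{T(U)}q$. As the radius shrinks, the volume of $T(U)$ is at most $\det\nabla T(y)+o(1)$ times that of $U$. Since $f$ and $q$ are continuous, $f(y)\le q(T(y))\det\nabla T(y)$. Also $\log\det\nabla T\le\tr(\nabla T-I)=-u\dv b$. Hence
\begin{align*}
u\dv b(y)&\le\rho\Gamma(T(y))-\ell(y)+\tfrac12\|y\|^2-\tfrac12\|T(y)\|^2\\
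&=\rho\Gamma_u(y)-\ell(y)+u\ip{y}{b(y)}-\tfrac u2\|b(y)\|^2,
\end{align*}
where we used $\Gamma(T(y))=\Gamma_u(y)-u\|b(y)\|^2/2$ and $\rho+u=1$.

Evaluate this at $y_1$ and apply Stein's identity $E\dv b(y_1)=E\ip{z}{b(y_1)}$. With $S=E\|\mu\|^2$, we obtain
\begin{equation}\label{eq:stein}
D(1)/u=uE\|b(y_1)-\mu\|^2\le uS+2\rho E\Gamma_u(y_1)-2E\ell(y_1).
\end{equation}

By \eqref{eq:moreau}, the derivative of $\Gamma_{t-\rho}(y_t)$ in $t$ is $\frac12\|\mu\|^2-\frac12\|\mu-G_{t-\rho}(y_t)\|^2$. Since $\Gamma_v\to\Gamma$ uniformly as $v\downarrow0$,
\begin{equation}\label{eq:area}
2E\Gamma_u(y_1)=2E\Gamma(y_\rho)+uS-\int_\rho^1\frac{D(t)}{(t-\rho)^2}\,dt .
\end{equation}
Let $\mathrm{KL}(t)$ be the Kullback--Leibler divergence of the law of $y_t$ from $N(0,I)$. Then $E\ell(y_1)=\mathrm{KL}(1)$. Since $q$ is a probability density, $\rho E\Gamma(y_\rho)=E\log(q/\varphi)(y_\rho)\le\mathrm{KL}(\rho)$.

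Finally, $\mathrm{KL}(t)=t^2S/2-I(\mu;y_t)$, and $dI(\mu;y_t)/dt=tM(t)$ by Guo, Shamai and Verd\'u (2005). Substitute these facts and \eqref{eq:area} into \eqref{eq:stein}. The terms in $S$ cancel because $u(1+\rho)=1-\rho^2$, and \eqref{eq:info} follows.

By Lemma \ref{lem1}, $D(t)/(t-\rho)^2\ge D(1)/u^2$. So the left side of \eqref{eq:info} is at least $(1-\rho^2)D(1)/u^2$, which proves \eqref{eq:univ}.
\end{proof}

\begin{lemma}\label{lem4}
Let $h$ be a finite function on a set $\Theta\subset\R^p$. Suppose that $\inf_{F\in\F_\rho}\int r(F,\cdot)\,d\pi\le\int h\,d\pi$ for every prior on $\Theta$. Then some $F\in\F_\rho$ satisfies $r(F,\cdot)\le h$ on $\Theta$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop1}, $\F_\rho$ is convex, and the risk is convex in $F$. For finite $\Theta_0\subset\Theta$, the separating hyperplane theorem gives
\[
\inf_{F\in\F_\rho}\max_{\Theta_0}\{r(F,\cdot)-h\}=\max_{\pi\text{ on }\Theta_0}\ \inf_{F\in\F_\rho}\int\{r(F,\cdot)-h\}\,d\pi\le0 .
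\]
So the sets $\{F\in\F_\rho:r(F,\theta)\le h(\theta)+\eta\}$, indexed by $\theta\in\Theta$ and $\eta>0$, have the finite intersection property. Each is compact under locally uniform convergence. Indeed, its members are uniformly Lipschitz, the risk bound controls $F(0)$, the class $\F_\rho$ is closed, and the risk is lower semicontinuous by Fatou's lemma. Hence the sets have a common point.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

For part (a), write $F=G_{1-\rho}$ and take $\widetilde F(x)=G_{t-\rho}(tx)$. The claim is the inequality $\|e_t\|\le\|e_1\|$ of Lemma \ref{lem1}.

For part (b), let $h(\theta)=E\|\widetilde F(\mu+z/\rho)-\mu\|^2$. For any prior on $\{h<\infty\}$, the right side of \eqref{eq:univ} is at most $M(\rho)\le\int h\,d\pi$. Now apply Lemma \ref{lem4}.

For part (c), note that $t\B_\tau=\B_{t\tau}$. The minimax risk over $\B_\tau$ for estimating $\mu$ from $y_t$ is therefore $R^*(t\tau)/t^2$. Part (a) gives the lower bound. For $t\ge\rho$ and any prior on $\B_\tau$, we have $M(t)\le R^*(t\tau)/t^2\le R^*(\rho\tau)/t^2$. The upper bound follows from \eqref{eq:univ} and Lemma \ref{lem4}. \qed

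\subsection{Lemmas \ref{lem5} and \ref{lem6} and their proofs}

In this subsection Conditions \ref{c1} and \ref{c2} hold, and all bounds are uniform over priors on $s$-sparse vectors. Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in magnitude. If $\xi$ has $N$ centered Gaussian entries with variances at most $v$, then Jensen's inequality and $E\exp\{\xi_j^2/(4v)\}\le\sqrt2$ give
\begin{equation}\label{eq:top}
E\|\xi\|_{(2s)}^2\le8sv\log(2+N/s).
\end{equation}

Draw $\theta'$ from the posterior given $y_t$, conditionally independently of $\theta$. Put $z'=y_t-tA\theta'$ and $\Delta=\theta-\theta'$. Then $(\theta',z')$ has the same law as $(\theta,z)$, and
\begin{equation}\label{eq:rep}
tA\Delta=z'-z,\qquad E\|A\Delta\|^2=2M(t).
\end{equation}
Since $t\|A\Delta\|^2\le\|A^T(z'-z)\|_{(2s)}\|\Delta\|$ and $c\|\Delta\|\le\|A\Delta\|$, it follows from \eqref{eq:top} that
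\begin{equation}\label{eq:crude}
M(t)\le C\psi/t^2 .
\end{equation}

Let $N_\epsilon(t)$ be the expected sum of those eigenvalues of $C_t(y_t)$ that exceed $\epsilon$.

\begin{lemma}\label{lem5}
For fixed $\epsilon,t,\eta>0$, we have $N_\epsilon(t)\le M(t)-M(t+\eta)+o(\psi)$.
\end{lemma}

\begin{proof}
For a subspace $V$ with projection $P_V$, put $\omega(V)=E\|A^TP_Vz\|_{(2s)}^2$. By \eqref{eq:top}, $\omega(V)\le C\psi$ for every $V$. We first show that for each fixed $L\ge1$,
\begin{equation}\label{eq:omega}
\sup\{\omega(V):\dim V\le L\psi\}=o(\psi).
\end{equation}
Decreasing $K$ if necessary, assume that $K/s\le\log(p/s)$. Put $d=L\psi$, fix $v>0$, and let $\mathcal J=\{j:\|P_Va_j\|^2\ge v\}$.

On the event $\mathcal E=\{\|P_Vz\|^2\le4d\}$, Condition \ref{c2} shows that fewer than $K$ indices satisfy
\begin{equation}\label{eq:large}
|a_j^TP_Vz|>2c'(d/K)^{1/2}.
\end{equation}
For $j\in\mathcal J$, the variable $\zeta=a_j^TP_Vz/\|P_Va_j\|$ is standard normal. The component of $P_Vz$ orthogonal to $P_Va_j$ is independent of $\zeta$, and its squared norm is at most $2d$ with probability at least $1/2$. Put $x=2c'\{d/(Kv)\}^{1/2}$. Then $x^2=o\{\log(p/s)\}$, so $(x+1)^2\le2d$ for large $n$. Thus $\mathcal E$ and \eqref{eq:large} hold together with probability at least
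\[
\tfrac12P(x<\zeta\le x+1)=(p/s)^{-o(1)} .
\]
Summing over $j\in\mathcal J$ gives $|\mathcal J|\le K(p/s)^{o(1)}=s(p/s)^{o(1)}$. Applying \eqref{eq:top} separately to $\mathcal J$ and its complement gives $\omega(V)\le\{8v+o(1)\}\psi$. Since $v$ is arbitrary, \eqref{eq:omega} follows.

Now let $V=V(y_t)$ be spanned by the eigenvectors of $C_t(y_t)$ with eigenvalues above $\epsilon$. By \eqref{eq:crude}, $E\dim V\le M(t)/\epsilon=O(\psi)$. Markov's inequality, \eqref{eq:omega}, and the bound $\omega\le C\psi$ then give $E\omega(V)=o(\psi)$.

Take a further observation $\bar y=a\mu+\bar z$, with independent standard Gaussian noise $\bar z$ and $a^2=(t+\eta)^2-t^2$. By sufficiency, the Bayes risk given $(y_t,\bar y)$ is $M(t+\eta)$. Draw $\theta'$ from the posterior given $(y_t,\bar y)$, and put $\Delta=\theta-\theta'$ and $\bar z'=\bar y-aA\theta'$. Each of $\bar z,\bar z'$ is standard Gaussian and independent of $y_t$, and $aA\Delta=\bar z'-\bar z$. Hence
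\[
aE\|P_VA\Delta\|^2=E\ip{A^TP_V(\bar z'-\bar z)}{\Delta}\le2\{E\omega(V)\}^{1/2}(E\|\Delta\|^2)^{1/2}=o(\psi).
\]
So $P_V\mu$ can be estimated from $(y_t,\bar y)$ with mean squared error $o(\psi)$. The remaining part $(I-P_V)\mu$ is estimated by $(I-P_V)m_t(y_t)$ with mean squared error $M(t)-N_\epsilon(t)$. Adding the two errors gives $M(t+\eta)\le M(t)-N_\epsilon(t)+o(\psi)$.
\end{proof}

Define $\overline D(t)=2\int_\rho^t(v-\rho)M(v)\,dv$, so that $J_\rho(\pi)=\overline D(1)/(1-\rho)^2$. The priors in Theorem \ref{thm2} satisfy $M(\rho)=O(\psi)$, by \eqref{eq:crude} if $\rho>0$ and by assumption if $\rho=0$.

\begin{lemma}\label{lem6}
Uniformly over the priors in Theorem \ref{thm2}, over maximal monotone $G$, and over $t\in(\rho,1]$, we have $D(t)\ge\overline D(t)-o(\psi)$.
\end{lemma}

\begin{proof}
We first bound one increment of $D$. Let $\rho<t<t'\le1$ and $\eta=t'-t$, with $u,u'$ as in Lemma \ref{lem1}. Put $F=uG_u$ and $w=\mu-m_{t'}(y_{t'})$. Then
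\[
e_{t'}-e_t=\eta\mu-u'G_{u'}(y_{t'})+F(y_t).
\]
The vector $w$ is orthogonal in $L^2$ to functions of $y_{t'}$, and $E\ip{\mu}{w}=E\|w\|^2=M(t')$. Therefore
\begin{equation}\label{eq:incr}
E\|e_{t'}-e_t\|^2\ge2\eta E\ip{e_{t'}-e_t}{w}-\eta^2E\|w\|^2=\eta^2M(t')+2\eta E\ip{F(y_t)}{w}.
\end{equation}

To control the last term, let $\tilde z$ be an independent copy of $z$, and set
\[
z_a=az+(1-a^2)^{1/2}\tilde z,\qquad \Xi(a)=E\ip{F(t\mu+z_a)}{w}.
\]
At $a_0=t/t'$ we have $t\mu+z_{a_0}=a_0y_{t'}+(1-a_0^2)^{1/2}\tilde z$, so $\Xi(a_0)=0$. Both $F$ and $m_{t'}$ are Lipschitz. Gaussian integration by parts gives, for $a<1$,
\[
\Xi'(a)=-t'E\tr\{H_a^TC_{t'}(y_{t'})\},\qquad H_a=E\{\nabla F(t\mu+z_a)\mid\mu,z\}.
\]
Since $F$ is $1$-Lipschitz, $\|H_a\|_{\rm op}\le1$. Moreover,
\[
(1-a^2)^{1/2}H_a=E[\{F(t\mu+z_a)-u\mu\}\tilde z^T\mid\mu,z].
\]
Bessel's inequality therefore bounds the Frobenius norm by $E\|H_a\|_{\rm F}^2\le D(t)/(1-a^2)$.

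Split $C_{t'}$ into its parts with eigenvalues above $\epsilon$ and at most $\epsilon$. Use the operator norm of $H_a$ on the first part. Use the Frobenius norm on the second, whose squared Frobenius norm is at most $\epsilon\tr C_{t'}$. Since $t'(1-a_0)=\eta$ and $\int_0^1(1-a^2)^{-1/2}da<2$,
\[
E\ip{F(y_t)}{w}=\Xi(1)\ge-\eta N_\epsilon(t')-2\{\epsilon D(t)M(t')\}^{1/2}.
\]
Combining this with \eqref{eq:incr} and \eqref{eq:path} yields
\begin{equation}\label{eq:step}
D(t')-D(t)\ge(u'^2-u^2)M(t')-4\eta N_\epsilon(t')-8\{\epsilon D(t)M(t')\}^{1/2}.
\end{equation}

We now sum the increments. Fix an integer $m$, and put $\eta=(1-\rho)/m$, $t_i=\rho+i\eta$, and $\epsilon=m^{-4}$. Given $t\in(\rho,1]$, let $t_j$ be the largest grid point not exceeding $t$. Since $\overline D(t)\le M(\rho)$, we may assume $D(t)\le M(\rho)$.

For the first step, $D(t_1)\ge\eta^2M(t_1)$ by the definition of $M$. For the later steps up to $t_j$ we use \eqref{eq:step}. By Lemma \ref{lem5}, the sum of the $N_\epsilon(t_i)$ telescopes to at most $M(\rho)+o(\psi)$. Since $M$ is nonincreasing,
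\[
\sum_{i=1}^j\{(t_i-\rho)^2-(t_{i-1}-\rho)^2\}M(t_i)\ge\overline D(t_j)-2\eta M(\rho)\ge\overline D(t)-4\eta M(\rho).
\]
As $D$ is nondecreasing, we obtain $D(t)\ge\overline D(t)-16M(\rho)/m-o(\psi)$. Since $m$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{Bayes risk:} Lemma \ref{lem6} at $t=1$ gives the lower bound for every $\rho$-stable rule. For the upper bound, take $G$ from Lemma \ref{lem3}. By Fubini's theorem,
\[
\frac{\overline D(1)}{1-\rho}+\rho\int_\rho^1\frac{\overline D(t)}{(t-\rho)^2}\,dt
=2\int_\rho^1\frac{(v-\rho)+\rho(1-v)}{1-\rho}M(v)\,dv=2\int_\rho^1vM(v)\,dv .
\]
So $\overline D$ satisfies \eqref{eq:info} with equality. Subtract this identity from \eqref{eq:info}, and use Lemma \ref{lem6} together with $\overline D(t)\le(t-\rho)^2M(\rho)$. We obtain
\[
\frac{D(1)-\overline D(1)}{1-\rho}\le\rho\int_\rho^1\frac{\overline D(t)-D(t)}{(t-\rho)^2}\,dt
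\le\int_\rho^1\min\Big\{M(\rho),\frac{o(\psi)}{(t-\rho)^2}\Big\}dt=o(\psi).
\]
This proves part (a).

\medskip
\noindent\textbf{Data-driven tuning:} Let $k(\theta)$ minimize $r(F_k,\theta)$, and let $\pi_k$ be the prior conditioned on $k(\theta)=k$. Write $\widetilde M(t)=\sum_kP\{k(\theta)=k\}M_{\pi_k}(t)$, which is at most $M(t)$. Since $t-\rho\le(1-\rho)t$ for $t\le1$,
\[
J_\rho(\pi)-\sum_kP\{k(\theta)=k\}J_\rho(\pi_k)\le\frac2{1-\rho}\int_0^1t\{M(t)-\widetilde M(t)\}dt=\frac{2I(k(\theta);y_1)}{1-\rho}\le\frac{2\log N}{1-\rho}.
\]
Applying Lemma \ref{lem6} to each pair $(F_k,\pi_k)$ gives $E\min_kr(F_k,\theta)\ge J_\rho(\pi)-o(\psi)$.

For fixed $\theta$, the variable $\|F_k(\mu+z)-\mu\|$ is $(1-\rho)^{-1}$-Lipschitz in $z$. The Gaussian Poincar\'e and concentration inequalities give
\[
E\big\{\min_k\|F_k(\mu+z)-\mu\|\ \big|\ \theta\big\}\ge\min_kr(F_k,\theta)^{1/2}-\frac{1+(2\log N)^{1/2}}{1-\rho}.
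\]
The last term is $o(\psi^{1/2})$. Jensen's and Minkowski's inequalities now yield part (b).

\medskip
\noindent\textbf{Minimax risk:} Part (c) follows from part (a) and Lemma \ref{lem4} with constant $h$. \qed

\subsection{Proof of Theorem \ref{thm3}}

\noindent\textbf{Lower bounds:} Here $\rho$ and $\nu$ may vary with $n$. Fix $\eta\in(0,1)$, an integer $k$, and a sequence $\xi$ as in the definition of $d_k$. Put
\[
d=(\xi^T\Sigma\xi)^{1/2},\qquad\lambda_0=(1-\eta)\lambda,\qquad x=\max(\nu\lambda d,\lambda_0),\qquad t=\lambda_0/x,\qquad m=\lfloor s/k\rfloor .
\]
Place $mN$ translates of $(x/d)\xi$ in $\{1,\dots,p\}$, separated by gaps of at least $\lambda$. This is possible with $N\asymp p/(s\lambda)$, so that $2\log N\sim\lambda^2$. Divide them into $m$ groups of size $N$. Let $\theta$ be the sum of one translate from each group, chosen uniformly and independently. This prior lies on $\B_\tau$, and Condition \ref{c3} gives $\|t\mu\|^2=\{1+o(1)\}m\lambda_0^2$.

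Consider one group and reveal the choices in all the others. We then observe $v_J+z$, where $J$ is uniform and $v_1,\dots,v_N$ are the images of the translates under $tA$. Uniformly in $i\ne j$, we have $\|v_i\|^2\sim\lambda_0^2$ and $\|v_i-v_j\|^2\sim2\lambda_0^2$. The Sudakov--Fernique inequality and Gaussian concentration give $\max_{i\ne J}\ip{v_i}{z}\ge\lambda_0\lambda-o_P(\lambda^2)$. So the largest log-likelihood ratio against $J$ satisfies
\[
\max_{i\ne J}\big\{\ip{v_i-v_J}{z}-\tfrac12\|v_i-v_J\|^2\big\}\ge\lambda_0(\lambda-\lambda_0)-o_P(\lambda^2)\to\infty .
\]
The posterior probabilities $q_i$ therefore satisfy $E\sum_iq_i^2=Eq_J\to0$.

Let $\bar\theta=E(t\theta\mid y_t)$. By Jensen's inequality, applied in each group, $E\|\bar\theta\|^2=o(s\lambda^2)$. Also $\|\bar\theta\|_1=O(s\lambda)$. Splitting $\bar\theta$ into blocks of $K$ entries in decreasing order of magnitude gives
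\[
\|A\bar\theta\|\le c'(\|\bar\theta\|+K^{-1/2}\|\bar\theta\|_1).
\]
Hence $E\|A\bar\theta\|^2=o(s\lambda^2)$, and $t^2M(t)=E\|t\mu\|^2-E\|A\bar\theta\|^2\sim s\lambda_0^2/k$. By Theorem \ref{thm1}(a), every $\rho$-stable rule has maximum risk at least
\begin{equation}\label{eq:low}
\frac{(t-\rho)_+^2}{(1-\rho)^2}M(t)=\{1+o(1)\}\frac{s\lambda^2}{k}\min\Big\{1-\eta,\ \frac{(1-\eta-\rho\nu d)_+}{1-\rho}\Big\}^2 .
\end{equation}
Since $s\lambda^2=2\psi$, taking $\eta$ small and $d$ close to $d_k$ proves part (b) and the lower bound in part (a).

\medskip
\noindent\textbf{A bound on the Bayes risk:} Fix $\eta\in(0,1)$ and an integer $w$. The windows are the sets $W=\{i+1,\dots,i+w\}\cap\{1,\dots,p\}$ for $1-w\le i\le p-1$. Write $|\theta|_W^2=\theta_W^T\Sigma_{WW}\theta_W$. Two indices $j,k$ lie together in $(w-|j-k|)_+$ windows. Put $\epsilon_w=\sum_k|\gamma_k|\min(1,|k|/w)$, which tends to zero as $w\to\infty$. For every vector $\theta$,
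\begin{equation}\label{eq:win}
\Big|\theta^T\Sigma\theta-\frac1w\sum_W|\theta|_W^2\Big|\le\epsilon_w\|\theta\|^2,\qquad
\frac1w\sum_W\|\Sigma_{WW^c}\theta_{W^c}\|^2\le C\epsilon_w\|\theta\|^2 .
\end{equation}
The second bound uses $(\sum_{k\notin W}\gamma_{j-k}\theta_k)^2\le C\sum_{k\notin W}|\gamma_{j-k}|\theta_k^2$.

Take any prior on $s$-sparse vectors and any $t\in(0,1]$. Let $\theta',z',\Delta$ be as in \eqref{eq:rep}, and let $S,S'$ be the supports of $\theta,\theta'$. Define
\[
\chi_W=\|\Sigma_{WW}^{-1/2}A_W^Tz\|,\qquad \varrho_W=\|\Sigma_{WW}^{-1/2}(A_W^TA\Delta-\Sigma_{WW}\Delta_W)\|,
\]
and define $\chi_W'$ from $z'$ in the same way. By \eqref{eq:rep},
\begin{equation}\label{eq:tri}
t|\Delta|_W\le\chi_W+\chi_W'+t\varrho_W .
\end{equation}
The windows meeting $S$ cover at most $2ws$ indices. So Condition \ref{c3} and \eqref{eq:win} give, for large $n$,
\[
\frac1w\sum_{W\cap S\ne\emptyset}\varrho_W^2\le C(\epsilon_w+\delta)\|\Delta\|^2 .
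\]

Put $\lambda_1=(1+\eta)\lambda$ and $\lambda_2=(1+\eta)\lambda_1$. Call $W$ strong for $\theta$ if $t|\theta|_W>\lambda_2$. If a strong window misses $S'$, then $\Delta_W=\theta_W$ and $\lambda_1\le t|\Delta|_W/(1+\eta)$. Thus \eqref{eq:tri} implies, for every strong window,
\[
\frac{\eta}{1+\eta}\,t|\Delta|_W\le\chi_W+\chi_W'1\{W\cap S'\ne\emptyset\}+(\chi_W'-\lambda_1)_++t\varrho_W .
\]
Each $\chi_W^2$ is stochastically at most $1+C\delta$ times a chi-squared variable with $w$ degrees of freedom. Hence $\sum_WE(\chi_W'-\lambda_1)_+^2=o(s)$. At most $ws$ windows meet $S$, and $z$ is independent of $S$. The same holds for $z'$ and $S'$. Since $E\|\Delta\|^2\le CM(t)$, we obtain
\begin{equation}\label{eq:strong}
\frac1wE\sum_{W\text{ strong for }\theta}|\Delta|_W^2\le C\eta^{-2}\{ws/t^2+(\epsilon_w+\delta)M(t)\}.
\end{equation}
By symmetry, the same bound holds for the windows that are strong for $\theta'$.

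On each remaining window, $\Delta_W$ equals the difference between $\theta_W1\{t|\theta|_W\le\lambda_2\}$ and its primed version. These two vectors are independent and identically distributed given $y_t$. The mean square of their difference is therefore at most twice the mean square of either. Combine this with \eqref{eq:rep}, \eqref{eq:win}, \eqref{eq:strong}, and Condition \ref{c3}, and choose $w$ large in terms of $\eta$. For large $n$, uniformly in the prior and in $t\in(0,1]$,
\begin{equation}\label{eq:Mup}
M(t)\le\frac{1+\eta}{w}\,E\sum_W|\theta|_W^2\,1\{t|\theta|_W\le\lambda_2\}+\frac{C_\eta s}{t^2}.
\end{equation}

\medskip
\noindent\textbf{Upper bounds:} For $x\ge x_0\ge0$,
\[
\frac2{(1-\rho)^2}\int_\rho^1(t-\rho)x^21\{tx\le\lambda_2\}dt=\min\Big\{x,\frac{(\lambda_2-\rho x)_+}{1-\rho}\Big\}^2\le\min\Big\{\lambda_2,\frac{(\lambda_2-\rho x_0)_+}{1-\rho}\Big\}^2 .
\]
Under a prior on $\B_\tau$, a window containing $k$ nonzero entries has $|\theta|_W\ge\nu\lambda d_k$. Also $w^{-1}\sum_W|S\cap W|\le s$. For fixed $\rho>0$, \eqref{eq:Mup} therefore gives
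\[
J_\rho(\pi)\le(1+\eta)\,s\max_k\frac1k\min\Big\{\lambda_2,\frac{(\lambda_2-\rho\nu\lambda d_k)_+}{1-\rho}\Big\}^2+O(s).
\]
Theorem \ref{thm2}(c) and $\eta\downarrow0$ complete the proof of part (a).

For part (c), choose $\eta$ so that $\rho\nu\lambda d_*>\lambda_2$ for large $n$. Then \eqref{eq:Mup} reduces to $M(t)\le C_\eta s/t^2$ for $t\ge\rho$. By \eqref{eq:univ} and Lemma \ref{lem4},
\[
R_\rho(\tau)\le C_\eta s\,\frac{\log(1/\rho^2)}{1-\rho^2}\le2C_\eta s\log(e/\rho).
\]
This proves part (c). \qed

\subsection{Proof of Theorem \ref{thm4}}

\noindent\textbf{Lower bound:} Apply Proposition \ref{prop2} with $c^2=1-\delta$, for which $\kappa_c>K$. The stationary points in question all have fit $F(y)$, for a $\rho$-stable rule $F$ with $\rho=\rho_0/(1-\delta)\to\rho_0$. By \eqref{eq:low} with $k=d=1$, some $\beta_0\in\B_\tau$ has $r(F,\beta_0)\ge\{h^2-o(1)\}2\psi$. The variable $\|F(\mu+z)-\mu\|$ has variance at most $(1-\rho)^{-2}$. Chebyshev's inequality gives part (a).

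\medskip
\noindent\textbf{Upper bound:} Let $\eta\to0$ with $\eta/(\delta+\lambda^{-1/2})\to\infty$, and put $\lambda_1=(1+\eta)\lambda$. The MCP has derivative $(\lambda_1-\rho_0x)_+$ for $x>0$. Its scalar thresholding function
\[
\mathcal T(x)=\sgn(x)\min\big\{|x|,\ (|x|-\lambda_1)_+/(1-\rho_0)\big\}
\]
is $(1-\rho_0)^{-1}$-Lipschitz. It satisfies $|\mathcal T(x)-x|\le\{h+o(1)\}\lambda$ for $|x|\ge\nu\lambda$. The stationary points of the criterion are the fixed points of the componentwise map
\[
\Lambda(\theta)=\mathcal T\big\{\theta_0+A^Tz+(I-A^TA)(\theta-\theta_0)\big\}.
\]

Let $S$ be the support of $\theta_0$. Both $\|A_S^Tz\|^2$ and $\sum_j(|a_j^Tz|-\lambda)_+^2$ have expectation at most $s$. With probability at least $1-2/\lambda$, both are at most $s\lambda$. Work on this event, and let
\[
\mathcal S=\{\theta:\ \|\theta_{S^c}\|_0\le s,\ \|\theta-\theta_0\|\le2s^{1/2}\lambda\}.
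\]
For $\theta\in\mathcal S$, Condition \ref{c3} gives $\|(I-A^TA)(\theta-\theta_0)\|_{(3s)}\le2\delta s^{1/2}\lambda$. If $\Lambda(\theta)$ had $s$ nonzero entries outside $S$, we would have $\eta\lambda s^{1/2}\le(s\lambda)^{1/2}+2\delta s^{1/2}\lambda$, which is false for large $n$. The Lipschitz property of $\mathcal T$ then gives
\[
\|\Lambda(\theta)-\theta_0\|\le\{h+o(1)\}s^{1/2}\lambda .
\]
So $\Lambda$ maps the closed set $\mathcal S$ into itself. Any two of its values differ in at most $3s$ entries, and hence $\Lambda$ is a contraction on $\mathcal S$ with constant $\delta/(1-\rho_0)$. Its fixed point satisfies the last display, and $\|A(\theta-\theta_0)\|^2\le(1+\delta)\|\theta-\theta_0\|^2$ on $\mathcal S$. This proves part (b). \qed

\end{document}
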